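# AN O-MINIMAL STRUCTURE FOR LOGNORMAL, WEIBULL AND PARETO TRANSFORMS, WITH APPLICATIONS TO BLACKWELL OPTIMALITY IN DENUMERABLE SEMI-MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

Consider the distributions which have all moments finite and whose density is eventually a log-exp-analytic function. We prove that their Laplace transforms, restricted to bounded intervals, generate a polynomially bounded o-minimal structure. The lognormal and Weibull distributions are included, and adjoining the exponential function adds distributions of Pareto type. This replaces convergence of the Laurent series in the theory of small interest rates. We obtain Blackwell optimal stationary policies for denumerable multichain semi-Markov decision chains with bounded, continuous deviation matrices, built from finitely many such distributions with finite means. For Klimov's network with linear holding costs and such service times, one priority rule is optimal among non-idling policies for all small interest rates, at any load.

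## 1. Introduction

Blackwell [2] showed that a finite Markov decision chain has a policy which is discount optimal for all small interest rates. Miller and Veinott [16] found such policies from the Laurent series of the discounted rewards, and Denardo [6] carried their method over to semi-Markov models. Dekker and Hordijk [4,5] treated denumerable state spaces. Hordijk and Yushkevich [12] treated Borel spaces in discrete time and allowed all policies as competitors.

These results on Blackwell optimality depend on convergence of the series. In a semi-Markov model this calls for holding times with exponential moments. Dekker and Hordijk [5] point out the restriction when they apply their theory to the network of Klimov [14]. It excludes the lognormal, Pareto and heavy-tailed Weibull distributions.

Without convergence, two policies can have the same Laurent coefficients and still change order infinitely often as the interest rate tends to zero. In a finite model, excluding this is a question about polynomials in the Laplace transforms. Infinite models require more. A denumerable chain leads to power series in the transforms, and a queue leads to transforms evaluated at solutions of busy period equations.

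The notion which covers all these operations is o-minimality. An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ defined by a first-order formula is a finite union of points and intervals. Bolte, Gaubert and Vigeral [3] used it to study small interest rates in games with definable data. The problem here is to show that the data are definable. We call a distribution *admissible* if it has a log-exp-analytic tail and finite moments, or a tail of Pareto type (definition 2.1). Our results are the following.

1. The transforms of all admissible distributions are definable, on bounded intervals, in one o-minimal structure (theorem 3.4).
2. Under the recurrence and continuity conditions of [5], a chain built from finitely many admissible distributions with finite means has a policy which is Blackwell optimal among stationary policies. If all moments are finite, it is Blackwell optimal among all policies (theorem 4.3).
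3. Klimov's network with linear holding costs and admissible service times has a priority rule which is discount optimal, among nonpreemptive non-idling policies, on a whole interval $(0,s_0)$ of interest rates (theorem 5.1).

Log-exp tails with an infinite moment which are not of Pareto type, such as $t^{-2}/\log t$, are not covered.

Weibull and Pareto transforms alone can be handled by the multisummable structure of van den Dries and Speissegger [8], which was extended in [18]. The new case is that of tails between the powers and the stretched exponentials. For example, the lognormal transform has Taylor coefficients $(-1)^ne^{\sigma^2n^2/2}/n!$, which are not of any Gevrey order. Its analytic continuation is studied by Miles [15].

From Rolin, Sanz and Schäfke [17] we take the plan of using jumps across singular rays to exclude unexpected formal identities, and then applying the criterion of Rolin, Speissegger and Wilkie [19]. Their argument uses multisummability, which is unavailable here. We show instead that formal linear relations between jumps come from convergent ones (lemma 3.1). We also show that the divergence of Stirling's series prevents cancellation between transforms evaluated at different powers of the interest rate (lemma 2.5).

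Section 2 contains the asymptotic estimates and section 3 proves o-minimality. Section 4 treats decision chains and section 5 the queueing network.

## 2. The distributions and the asymptotics of their transforms

A *convergent series* is a real power series which converges near the origin. A germ is *small* if it tends to zero. It is *flat* at $0$ if it is $O(s^N)$ for all $N$, and *rapid* at $\infty$ if it is $O(t^{-N})$ for all $N$. A hat denotes a Taylor series.

Let $\mathcal H$ be the field of germs at $+\infty$ which are definable in $\mathbb R_{\rm an,exp}$. By [7] it is a Hardy field, closed under composition and inversion. It is generated from $\mathbb R$ and $t$ by field operations, $\exp$, $\log$, and convergent series in small germs.

**DEFINITION 2.1**

A finite signed measure on $[0,\infty)$ is *rapid* if it is the sum of a measure with an exponential moment and a measure $f(t)\,dt$ on some $[T,\infty)$, with $f\in\mathcal H$ rapid. It is *admissible* if it is the sum of a rapid measure and finitely many measures with densities of *Pareto type*,

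$$t^{-a}(\log t)^m h(t^{-1/r}),\qquad t\ge T. \tag{2.1}$$

Here $a>1$ is real, $m\ge0$ and $r\geq1$ are integers, and $h$ is convergent.

Lognormal, Weibull and generalized gamma distributions are rapid. Pareto, Lomax and inverse gamma distributions are admissible, and so are finite mixtures of all these.

We use two published theorems. An o-minimal structure is *polynomially bounded* if every definable germ at infinity is bounded by a power. In such a structure a flat definable germ is zero.

**(A)** (van den Dries and Speissegger [8].) There is a polynomially bounded o-minimal expansion $\mathbb R_{\mathcal G}$ of $\mathbb R_{\rm an}$ with the following property. Suppose $L$ is real for $s>0$ and holomorphic near $0$ in a sector $|\arg s|<\theta$, with $|L^{(n)}|\le C^{n+1}n!^{1+\kappa}$, where $0<\kappa\le1$ and $\theta>\kappa\pi/2$. Then the germ of $L$ at $0+$ is definable. Moreover, any polynomially bounded o-minimal expansion of $\mathbb R_{\rm an}$ remains o-minimal when $\exp$ is adjoined.

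**(B)** (Rolin, Speissegger and Wilkie [19], sections 3–5.) Consider a class of $C^\infty$ functions on open subsets of Euclidean spaces, defined by a local condition and containing the polynomials. Suppose it is closed under composition, differentiation, implicit functions, and division by a coordinate when the quotient is smooth. Suppose also that a member with zero Taylor series at a point vanishes near that point. Then the restrictions of its members to compact boxes generate a polynomially bounded o-minimal structure.

We first need a normal form for $\mathcal H$. Let $b_1,\dots,b_n\in\mathcal H$ tend to infinity, with $\beta_j=\log b_j=o(\beta_{j+1})$. A *monomial* is a product of real powers of the $b_j$. A *series* in the $b_j$ is a germ $\mathfrak m\,h(\mathfrak m_1,\dots,\mathfrak m_r)$, where $h$ is convergent, $\mathfrak m$ is a monomial and the $\mathfrak m_k$ are small monomials. Let $R_j$ be the set of series in $b_1,\dots,b_j$. We call $b_1,\dots,b_n$ a *scale* if

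- $b_1$ is an iterated logarithm of $t$, and the less iterated logarithms and $t=b_p$ also occur;
- for $j>1$, $\beta_j$ belongs to $R_{j-1}$ and all its monomials tend to infinity.

Monomials are ordered lexicographically. Hence any finitely many small monomials have positive degree for a suitable additive degree function, and equal monomials can be collected without losing convergence. Any part of a series is a series. By Dickson's lemma, every nonempty set of monomials of a series has a largest element, and a nonzero series equals $c\mathfrak m(1+\epsilon)$ with $\epsilon$ a small series. Thus $R_j$ is a field, closed under convergent series in small elements.

The next two lemmas are versions of known results; see van der Hoeven [11] and Kaiser and Speissegger [13].

**LEMMA 2.1**

*Any finitely many germs of $\mathcal H$ are series in a common scale.*

*Proof*

Start with $(\log t,t)$. It suffices to enlarge a scale so that $\log g$ or $e^g$ becomes a series, for a given series $g$. For the logarithm, put $\log b_1$ in front.

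For the exponential, subtract multiples of the $\beta_j$ until $g$ is bounded or differs in order from every $\beta_j$. If $g$ is bounded, $e^g$ is a series. Otherwise let $g^*$ be the sum of its unbounded terms, and let $j$ be the last index with $\beta_j=o(g)$. These terms involve only $b_1,\dots,b_j$, and we insert $\exp|g^*|$ after $b_j$. □

Put $\alpha_j=\lim\log\beta_j/\log t\in[0,\infty]$, and let $l$ be the last index with $\alpha_l=0$. Write

$$\mathcal S=R_{p-1},\qquad \mathcal P=R_p,\qquad \mathcal Z=R_l .$$

The field $\mathcal S$ is closed under $t\,d/dt$. For $j>1$ we have $\beta_j\in\mathcal S$ if $j\le l$, and $\beta_j\in\mathcal P$ if $\alpha_j<\infty$. Let $\Sigma_\theta$ denote the region $|\arg t|\le\theta$, $|t|$ large, on the Riemann surface of the logarithm.

**LEMMA 2.2**

*Let $\theta>0$ and $\theta\alpha_j<\pi/2$. The series of $R_j$ converge absolutely on $\Sigma_\theta$ to holomorphic functions, which are asymptotic to their leading terms. On $\Sigma_\theta$ we have $g(t)\sim g(|t|)$ for nonzero $g\in\mathcal S$, and*

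$$\beta_j(t)=\beta_j(|t|)\big(e^{i\alpha_j\arg t}+o(1)\big). \tag{2.2}$$

*Proof*

We show by induction that $b_j(t)\sim b_j(|t|)$ for $j<p$. This is clear for iterated logarithms. For any other member, $t\beta_j'$ is a small series in earlier members and iterated logarithms. It is therefore small on $\Sigma_\theta$, and we integrate along a circular arc.

This gives the assertions for $\mathcal S$ and $\mathcal P$, and hence (2.2). By (2.2), small monomials of $R_j$ remain small on $\Sigma_\theta$. □

Write $\mathcal Lf(s)=\int_T^\infty e^{-st}f(t)\,dt$. Changing $T$ adds an entire function.

**LEMMA 2.3**

*(a) The transform of a rapid measure, whose density germ is a series in the scale, equals $L^W+\mathcal Lf$ with $f\in\mathcal Z$ rapid. The germ of $L^W$ is definable in $\mathbb R_{\mathcal G}$, and its Taylor coefficients are $O(C^nn!^K)$ for some $C,K$.*

*(b) The transform of (2.1) is definable in $\mathbb R_{\rm an,exp}$ near $0+$.*

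*Proof*

(a) Group the terms of the density by the last $b_j$ which they contain, and consider a group $f_j$ with $j>l$. We can choose $0<\alpha<\min(\alpha_j,1)$ and $\theta\geq0$ such that

$$f_j=O(\exp(-|t|^\alpha))\ \text{ on }\Sigma_\theta,\qquad \theta+\pi>\pi/(2\alpha).$$

If $\alpha_j>1/2$, take $\theta=0$. Otherwise use lemma 2.2, with $\theta$ close to $\pi/(2\alpha_j)$.

Rotating the path continues $\mathcal Lf_j$ to $|\arg s|<\theta+\pi/2$, $|s|<1$, with $n$th derivative $O(C^nn!^{1/\alpha})$. For $\kappa=1/\alpha-1$, the half-opening exceeds $\kappa\pi/2$. Substituting a power of $s$ divides $\kappa$ and the opening by the same integer, so (A) applies. The part with an exponential moment has a convergent transform.

(b) After splitting $h$ we may take $r=1$. For $a\notin\mathbb Z$,

$$\mathcal L t^{-a}=\Gamma(1-a)s^{a-1}+\sum_{k\geq0}\frac{(-s)^kT^{k+1-a}}{k!\,(a-1-k)} .$$

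Summing over the terms of $h$ gives $s^{a-1}A(a,s)+B(a,s)$. Here $A,B$ are holomorphic near $s=0$, apart from simple poles at integer $a$. The sum is holomorphic in $a$, and its Taylor coefficients in $a$ give the result for every $m$. □

Let $f\in\mathcal Z$ be rapid. Then $\mathcal Lf$ continues to every sector, with the same asymptotic series in each. Rotating the path in both directions gives

$$\frac{\mathcal Lf(xe^{-i\pi})-\mathcal Lf(xe^{i\pi})}{2\pi i}=\mathcal Bf(x):=\frac1{2\pi i}\int_\Gamma e^{xt}f(t)\,dt . \tag{2.3}$$

The contour $\Gamma$ runs from $\infty e^{-i\pi}$, around a large circle, to $\infty e^{i\pi}$. Note that

$$(\mathcal Bf)'=\mathcal B(tf),\qquad x\,\mathcal Bf=-\mathcal B(f'). \tag{2.4}$$

A *level* is a small monomial $\mathfrak e=e^{-\varphi}$ in $b_{p+1},\dots,b_l$. Thus $f=\sum_{\mathfrak e}\mathfrak e f_{\mathfrak e}$, with $f_{\mathfrak e}\in\mathcal P$. For a given level, $\nu=t\varphi'$ belongs to $\mathcal S$ and tends to infinity. Define $t_x$ by $xt_x=\nu(t_x)$, and put

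$$E_{\mathfrak e}(x)=t_x\,\mathfrak e(t_x)\,e^{\nu(t_x)}\big(2\pi\nu(t_x)\big)^{-1/2}.$$

Then $t_x=x^{-1+o(1)}$ and $E_{\mathfrak e}(1/t)\in\mathcal H$. The function $E_{\mathfrak e}$ is flat, but it eventually exceeds $\exp(-x^{-\epsilon})$ for every $\epsilon>0$.

**LEMMA 2.4**

*(a) If $0\ne g\in\mathcal P$, then $\mathcal B(\mathfrak eg)(x)\sim g(t_x)E_{\mathfrak e}(x)$ as $x\downarrow0$.*

*(b) If $g$ is holomorphic and $O(|t|^c)$ on $\Sigma_\pi$, and $\eta>0$, then $\mathcal B(\mathfrak eg)(\xi)=O(t_x^cE_{\mathfrak e}(x))$ for $|\xi/x-1|\le x^\eta$.*

*Proof*

Write $\nu=\nu(t_x)$ and use the circle $t=t_xe^{i\omega}$. Since $t\nu'(t)/\nu(t)\to0$ on $\Sigma_\pi$,

$$e^{xt}\mathfrak e(t)=e^\nu\mathfrak e(t_x)\exp\big\{\nu\big(e^{i\omega}-1-i\omega+o(1)\omega^2\big)\big\}.$$

The last exponent has real part at most $-c_0\nu\omega^2$, with $c_0>0$. Laplace's method gives both estimates for the circle, where replacing $x$ by $\xi$ introduces only a bounded factor.

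On the rays $|e^{\xi t}|\le1$, and $|t^C\mathfrak e(t)|$ is eventually decreasing for every $C$. The rays therefore contribute at most $e^{o(\nu)}t_x^{c+1}\mathfrak e(t_x)$ in (b). In (a) they likewise contribute at most $e^{o(\nu)}t_x|g(t_x)|\mathfrak e(t_x)$. Both amounts are negligible. □

Put $M_g(n)=\int_T^\infty t^ng(t)\,dt$.

**LEMMA 2.5**

*Let $q_1,\dots,q_r$ be distinct positive integers, let $0\le k_j<q_j$, and let $g_j\in\mathcal Z$ be nonzero and rapid. Put*

$$c_j(n)=\frac{M_{g_j}((n-k_j)/q_j)}{\Gamma(1+(n-k_j)/q_j)} .$$

*Then $|\sum_jc_j(n)|\ge n^{-C}\max_j|c_j(n)|$ for some $C$ and all large $n$.*

*Proof*

*Step 1.* We show that, for a nonzero rapid $g\in\mathcal Z$ and every $N$,

$$M_g(n)=M_0(n)\Big(\sum_{m<N}\epsilon(n)^mh_m(\mathbf u(n))+O(n^{-N})\Big). \tag{2.5}$$

Here $M_0,\epsilon\in\mathcal H$ with $n\epsilon\to0$, and $\mathbf u$ is a tuple of small germs of $\mathcal H$. Further, $h_0=1$ and $|h_m|\le C^{m}m!$ on a fixed complex polydisc.

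We may take $g>0$. Put $\zeta=\log t$ and $F(\zeta)=-\log(tg(t))$, so that $M_g(n)=\int e^{n\zeta-F}d\zeta$. After adding a logarithm to the scale, $F$ is a series. It satisfies $F'\to\infty$ and $F''/F'\to0$. Also $\zeta^2F''/F'\to\infty$, since $F''/F'$ is not integrable.

Let $b_j$ be the last member occurring in the leading monomial of $\zeta F'$. Then $\zeta\in R_j$, and the terms of $F$ outside $R_j$ are $O(b_j^{-N})$ for all $N$. These terms are bounded, and they are $O(n^{-N})$ on the central range used below. We may therefore omit them.

Use $v=\beta_j$ as variable. The derivatives $d\beta_k/dv$, $k\le j$, are bounded elements of $R_j$. So any sufficiently large finite tuple $\mathbf u$ of small monomials of $R_j$ solves an analytic differential system in $v$, with an equilibrium at $0$. It follows that for nonzero $h\in R_j$, the ratio $h(v+y)/h(v)$ is a convergent series in $y$ and such a tuple $\mathbf u(v)$.

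Apply this to $d\zeta/dv$ and $dF'/dv$ at the point where $F'(\zeta)=n$. For $|y|\le y_0$, the increment of $F-n\zeta$ is $H(y,\mathbf u)/\epsilon$, where $H=y^2/2+O(y^3)$ is convergent and $\epsilon^{-1}=F''(d\zeta/dv)^2$. Since $v\asymp\log(\zeta F')$,

$$n\epsilon\asymp\frac{F'}{F''}\Big(\frac1\zeta+\frac{F''}{F'}\Big)^2\to0 .$$

By convexity of $F$, the range $|y|>y_0$ has relative contribution $O(e^{-c/\epsilon})$. On the central range, substitute $H=w^2/2$ and integrate the Taylor series of the Jacobian against $e^{-w^2/2\epsilon}$. This proves (2.5).

*Step 2.* Let $\mathbb K$ consist of the formal Laurent series in $1/n$ whose $m$th coefficient is $O(C^mm!^\kappa)$, for some $C$ and some $\kappa<1$. This is a field, closed under shifts of $n$ and under logarithms of series $1+O(1/n)$.

By Stirling's formula, $1/\Gamma(1+(n-k_j)/q_j)$ is a germ of $\mathcal H$ times a function with asymptotic series $S_j=1+O(1/n)$. We claim that the $S_j$ are linearly independent over $\mathbb K$.

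For $Q=\prod q_j$, the ratios $S_j(n+Q)/S_j(n)$ are convergent. Take a shortest relation $\sum a_jS_j=0$ and shift it by $Q$. Minimality shows that the ratio of any two of its terms is shift invariant, and hence constant. Thus $\log(S_j/S_k)\in\mathbb K$ for some $j\ne k$.

The coefficient of $n^{1-m}$ in $\log S_j$ is $\pm q_j^{m-1}B_m(1-k_j/q_j)/(m(m-1))$. On $[0,1]$ the Bernoulli polynomials satisfy

$$B_m(a)=-2\,m!\,(2\pi)^{-m}\big(\cos(2\pi a-m\pi/2)+o(1)\big).$$

The larger of $q_j,q_k$ dominates along some residue class of $m$ modulo $4$. Hence $\log(S_j/S_k)\notin\mathbb K$, which proves the claim.

*Step 3.* Express all germs in (2.5) and in Stirling's formula in one scale in $n$. Then $c_j$ has a formal expansion $A_jS_j$, valid up to relative errors $O(n^{-N})$. Let $\mathfrak m$ be the largest of the leading monomials of the $A_j$. Let $\mathfrak ma_j$ be the part of $A_j$ supported on $\mathfrak mn^{\mathbb Z}$.

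The $m$th term of (2.5) is $n^{-m}$ times a power series of order at least $m$ in finitely many fixed small monomials. That power series is bounded by $C^{m+1}m!$ on a fixed polydisc. Choose a degree function with $\deg(1/n)=1$ and with degree at least $\eta>0$ on these monomials. Only terms with $(1+\eta)m\le K+C$, and multi-indices of length $O(K)$, contribute to $\mathfrak mn^{-K}$. Therefore $a_j\in\mathbb K$.

The $a_j$ are not all zero. By step 2, $\sum A_jS_j$ has a nonzero term at some $\mathfrak mn^{-K}$. Truncation at an order $N>K$ proves the lemma. □

## 3. Analysis and o-minimality

Let $Y=(Y_1,\dots,Y_k)$, and let $q$ be a positive integer. A *form of order $q$* is a germ

$$z(s,Y)=s^{-N}\Big(A_0(s,Y)+\sum_jA_j(s,Y)\,L_j\big(s^qV_j(s,Y)\big)\Big). \tag{3.1}$$

The sum is finite, the $L_j$ are transforms of rapid measures, and $A_j,V_j$ are convergent with $V_j(0,Y)=1$. A form has an asymptotic Laurent series in $s$, whose coefficients are convergent in $Y$. We call it *small* if it is $O(s)$.

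Let $\mathcal A_k$ consist of the convergent series in $s$, $Y$ and finitely many small forms. Its members are $C^\infty$ for $s\ge0$ and analytic for $s>0$, and it is closed under $\partial/\partial Y_j$. A small form equals $s(c(Y)+\tilde z)$, with $c$ convergent and $\tilde z$ a small form. Hence a member of $\mathcal A_k$ which vanishes at $s=0$ can be divided by $s$ without increasing the number of forms.

Given finitely many forms, fix a scale for their measures. Lemma 2.3 splits each form into a *W-form*, involving only transforms $L^W$, and a *Z-form*, involving only transforms $\mathcal Lf_j$ with $f_j\in\mathcal Z$. By adjusting $A_0$, both parts of a small form can be taken small.

Extend a Z-form to complex $s$ by choosing $|\arg s^q|\le\pi$. It is holomorphic between the rays on which $s^q<0$. By (2.3), its jump across such a ray, divided by $2\pi i$, is

$$Jz(s,Y)=s^{-N}\sum_jA_j(s,Y)\,\mathcal Bf_j\big(x^qV_j(s,Y)\big),\qquad x=|s|.$$

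Let $J_{\mathfrak e}z$ be the contribution of the level $\mathfrak e$. By absolute convergence, $Jz=\sum_{\mathfrak e}J_{\mathfrak e}z$. By lemma 2.4(b), the levels smaller than $\mathfrak e$ together contribute $O(x^NE_{\mathfrak e}(x^q))$ for every $N$.

**LEMMA 3.1**

*Let $z_1,\dots,z_m$ be Z-forms of order $q$, and let $\mathfrak e$ be a level. There is a matrix $M(s,Y)$ of convergent series, with $m$ columns and possibly infinitely many rows, which has the following properties.*

*(a) If $A$ is a vector of convergent series and $MA=0$, then $\sum_jA_jJ_{\mathfrak e}z_j=0$.*

*(b) Let $\hat y,\hat A$ be vectors of real formal series in $s$, with $\hat y(0)=0$. For every $N$ there are $g_0,\dots,g_{q-1}\in\mathfrak e\mathcal P$ such that, on each ray,*

$$\sum_jA_j(s)J_{\mathfrak e}z_j(s,y(s))=\sum_{r<q}s^r\mathcal Bg_r(x^q)+O\big(x^NE_{\mathfrak e}(x^q)\big) \tag{3.2}$$

*for all functions $y,A$ with asymptotic series $\hat y,\hat A$. The estimate is uniform when these expansions are uniform to each fixed order. If $M(s,\hat y)\hat A\ne0$, there are $r$ and $a$ such that, for every large $N$, eventually $|g_r|\ge t^{-a}\mathfrak e$.*

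*Proof*

Write $g\in\mathcal P$ as $\sum_at^{-a}c_a$, with $c_a\in\mathcal S$. Only finitely many exponents lie below any given bound. Halving the power of $t$ in a small monomial of $\mathcal P$ leaves it small. Therefore

$$\sum_a|t|^{-a/2}|c_a(t)|=O(|t|^C)\quad\text{on }\Sigma_{2\pi}. \tag{3.3}$$

Substituting $t=\tau/X$ in (2.3) gives

$$\mathcal B(\mathfrak eg)(X)=\sum_aX^{a-1}d_a(1/X),\qquad d_a(u)=\frac1{2\pi i}\int_\Gamma e^\tau\tau^{-a}(\mathfrak ec_a)(u\tau)\,d\tau ,$$

where $\Gamma$ now has radius $1$. The $d_a$ are holomorphic on a common region $|u|>R$, $|\arg u|<\pi/2$. There $\sum_a|u|^{-a/2}|d_a(u)|=O(|u|^C)$.

We now treat $u$ as a free parameter. For real $u>2R$ and a class of exponents $a_0+\mathbb N_0$, the function

$$\sum_{a\in a_0+\mathbb N_0}(-s^q)^{a-a_0}\,V(s,Y)^{a-1}\,d_a\big(u/V(s,Y)\big) \tag{3.4}$$

is holomorphic for $|s|^q<cu^{-1/2}$ and $|Y|<c$. Combine these functions as in (3.1), and clear the poles by a common power of $s^q$. This defines the row of $M$ indexed by $(u,a_0)$, where one $a_0$ is chosen for each class modulo $\mathbb Z$.

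Up to that power of $s^q$, we recover $J_{\mathfrak e}z_j$ by setting $u=x^{-q}$, multiplying by $x^{q(a_0-1)}$ and summing over $a_0$. For small $x$, this value of $u$ lies in the domain of (3.4). This proves (a).

For (b), expand in powers of $V-1=O(s)$ and insert the expansions of $y$ and $A$. By (3.3), (2.4) and lemma 2.4(b), finitely many terms give the accuracy required in (3.2).

By (2.4), a term $s^{r+qj}e(u)$ of the Laurent series belonging to $a_0$, with $0\le r<q$, contributes $s^r\mathcal B(\mathfrak et^{-a_0-j}c)(x^q)$ for some $c\in\mathcal S$. If $c=0$, then $e(u)$ vanishes for large $u$, and by analyticity for all $u>2R$. Thus $M(s,\hat y)\hat A\ne0$ gives a nonzero $c$. Terms with different powers of $t$ cannot cancel, and the last assertion follows. □

The next theorem is the central step.

**THEOREM 3.2**

*Let $\Phi_0\in\mathcal A_k$ and $\Phi\in\mathcal A_k^k$, and let $y(s)$ be the small solution of $y=s\Phi(s,y)$. If $\Phi_0(s,y(s))$ is flat, it vanishes for all small $s$.*

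*Proof*

We use induction on the number $m$ of Z-forms and, for fixed $m$, on $k$. If $m=0$, everything is definable in $\mathbb R_{\mathcal G}$, and (A) applies.

A *rescaling* is a substitution $Y=p(s)+s^N\tilde Y$, where $p$ is $\hat y$ truncated at degree $N$. After division by $s^N$, the system again has the stated shape, with the same $m$ and $k$.

*Step 1: removal of convergent relations.* Suppose that $Q(s,\hat y)=0$ for some convergent $Q\ne0$. Replacing $Q$ by a derivative, we may assume that $\nabla_YQ(s,\hat y)$ is nonzero, of order $d$ say. Rescale with $N>d$ and divide by $s^{N+d}$. Then $Q$ becomes a nonzero linear function of $Y$ plus $O(s)$. After renumbering, $\hat y_k=\Psi(s,\hat y')$ for a convergent $\Psi$, where $y'=(y_1,\dots,y_{k-1})$.

Substitute $Y_k=\Psi(s,Y')$ in the first $k-1$ equations and solve them. This gives an arc $y^*$ with Taylor series $\hat y$. Both $\Phi_0$ and $Y_k-s\Phi_k$ are flat along $y^*$, so they vanish along it by induction on $k$. Uniqueness gives $y^*=y$, and we are done.

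We may therefore assume that no nonzero convergent series vanishes at $\hat y$.

*Step 2: choice of a leading block.* For each order $q$ which occurs, let $\mathfrak e_q$ be the largest level at which the matrix of lemma 3.1 is nonzero. Larger levels contribute nothing to the jumps. If there is no such level, the Z-forms of order $q$ have no jumps. They are then convergent series, and $m$ can be lowered.

Choose $q$ for which $E(x)=E_{\mathfrak e_q}(x^q)$ is eventually largest. Call a jump *negligible* if it is $O(x^NE(x))$ for all $N$, uniformly in $Y$.

Among the Z-forms of order $q$, let $z^*$ be a block belonging to a maximal independent set of columns of $M$. By step 1, these columns remain independent at $\hat y$. For each other Z-form $z_j$ of order $q$, lemma 3.1(a) gives convergent $Q\ne0$ and $A_j$ such that $Qz_j-A_j\cdot z^*$ has negligible jumps. We may use a common $Q$. Since $Q(s,\hat y)\ne0$, a rescaling makes $Q$ equal to $s^d$ times a unit.

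Write $z^*$ as a convergent vector plus $s^d\tilde z$, with $\tilde z$ small. Replace $z^*$ by $\tilde z$, and replace $z_j$ by $z_j-s^dQ^{-1}A_j\cdot\tilde z$. This leaves $m$ unchanged. The columns belonging to $\tilde z$ are independent at $\hat y$, and all other Z-forms of order $q$ have negligible jumps.

*Step 3: a relation with nonzero gradient.* Replace $\tilde z$ by a vector $X$ of independent variables. Let $\eta(s,X)$ solve the resulting system, and let $G(s,X)$ be the corresponding value of $\Phi_0$. With $\xi(s)=\tilde z(s,y(s))$, the given flat function is $G(s,\xi(s))$.

If $\hat G=0$, induction on $m$ gives $G(s,cs)=0$ for each real vector $c$. By analyticity for $s>0$, we get $G=0$, and we are done. Otherwise some derivative $H=\partial_X^\beta G$ satisfies

$$\hat H(s,\hat\xi)=0,\qquad\nabla_X\hat H(s,\hat\xi)\ne0 . \tag{3.5}$$

We show that this is impossible. By implicit differentiation, $U(s)=H(s,\xi(s))$ is a convergent series in $s$, $y$, $\tilde z$, the other forms, and the $Y$-derivatives of those other forms.

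*Step 4: the jumps.* Replace each transform in a W-form by its Taylor polynomial of degree $n+N_0$. Here $N_0$ is fixed so that the forms change by $O(s^{n+1})$. By lemma 2.3(a), there is a $K$ such that on $|s|\le\delta_n=n^{-K}$ these polynomials have the original asymptotic expansions to each fixed order, uniformly for large $n$.

Solve the modified system by contraction on each closed sector between the rays. This gives functions $y_n$ and $U_n$ on $|s|\le\delta_n$. They are uniformly bounded, and $U_n=O(s^{n+1})$ for each $n$.

Subtract the equations on the two sides of a ray and use the integral form of the mean value theorem. We obtain

$$JU_n(s)=\sum_jA_{j,n}(s)\,Jz_j(s,y_n(s)),$$

where $y_n$ is taken on one side and the sum runs over all Z-forms involved. Each $A_{j,n}$ has an asymptotic series $\hat A_j$, to each fixed order uniformly for large $n$. This series is the formal derivative of $U$ when a constant is added to $z_j$ and the system is solved again.

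Adding a vector $h$ to $\tilde z$ changes the equation for $\xi$ into $\xi=\tilde z(s,\eta(s,\xi))+h$. So the coefficient vector of the block $\tilde z$ is $\nabla_X\hat H(s,\hat\xi)(I-\hat B)^{-1}$, with $\hat B=O(s)$. It is nonzero by (3.5).

Apply lemma 3.1(b) to $\tilde z$ and to the forms of each other order. The remaining forms of order $q$ and their derivatives have negligible jumps. For every $N$ we thus obtain a finite sum

$$T(s)=\sum_{q'}\sum_{r<q'}s^r\mathcal Lg_{q',r}(s^{q'})$$

such that $J(U_n-T)=O(x^NE(x))$, uniformly for large $n$. By lemma 2.4(a), there are $r$ and $b$, independent of large $N$, such that $x^r\mathcal Bg_{q,r}(x^q)$ eventually has constant sign and modulus at least $x^bE(x)$. Fix such an $N$ with $N>b+1$.

*Step 5: comparison of coefficients.* Suppose $W$ is bounded and holomorphic between finitely many rays $\arg s=\theta$ for $|s|\le\delta$, with one asymptotic series. By Cauchy's theorem, its $n$th coefficient is

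$$\sum_\theta e^{-in\theta}\int_0^\delta JW(xe^{i\theta})\,x^{-n-1}dx+O(\delta^{-n}\sup|W|). \tag{3.6}$$

Fix a small $\delta$ and put $I(n)=\int_0^\delta E(x)x^{-n-1}dx$. The lower bound for $E$ shows that $I(n)$ eventually exceeds $n^{Cn}$, for every $C$. Splitting the integral at $n^{-C}$ then gives $I(n-1)=O(n^{-C}I(n))$, for every $C$.

Apply (3.6) to $U_n-T$ on $|s|\le\delta_n$. It shows that the $n$th coefficient of $T$ is $O(I(n-N)+n^{Kn})$.

Now restrict $n$ to the class of $r$ modulo $2\prod q'$. Each order contributes at most one term to this coefficient. That term has the shape considered in lemma 2.5, with a fixed sign. By (3.6), the term of order $q$ has modulus at least $I(n-b)/2$. Lemma 2.5 therefore bounds the coefficient below by $n^{-C}I(n-b)/2$. This contradicts the upper bound. □

We pass to several variables. Let $\mathcal E_k$ consist of the germs $\Phi_0(s,X,\eta(s,X))$, $X\in\mathbb R^k$, where $\eta$ solves a system $Y=s\Phi(s,X,Y)$ and all the functions $\Phi_j$ belong to some $\mathcal A_{k+k'}$. We need three closure properties.

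First, joining systems shows that $\mathcal E_k$ is closed under convergent series and under $\partial/\partial X_j$. It also contains the solution of $Y=sQ(s,X,Y)$ for every $Q\in\mathcal E_{k+1}$.

Second, a member vanishing at $s=0$ is divisible by $s$. Indeed, in that case $\Phi_0=s\tilde\Phi+\sum_jC_j(X,Y)Y_j$ with $C_j$ convergent, and $\eta_j=s\Phi_j$.

Third, if $V\in\mathcal E_k$, $c>0$ and $L$ is the transform of a rapid measure, then

$$L\big(cs^q(1+sV)\big)\in\mathcal E_k. \tag{3.7}$$

To see this, absorb $c$ in the measure and introduce $V-V(0,X)$ as a new unknown.

Let $\xi\in(s\mathbb R[[s]])^k$ be a formal arc. Let $\mathcal E_\xi$ consist of the functions which belong to $\mathcal E_k$ after some rescaling about $\xi$. Two functions are identified if they agree after a further rescaling. Substituting $\xi$ gives each member a *value* in $\mathbb R[[s]]$. Call $\xi$ *generic* if only the zero function has value zero. Theorem 3.2 says that the empty arc, with $k=0$, is generic.

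If $\xi$ is generic, a further rescaling shows that every nonzero member of $\mathcal E_\xi$ has the form

$$s^d(c+sV),\qquad c\ne0,\ V\in\mathcal E_\xi. \tag{3.8}$$

Call a $C^\infty$ germ $g$ at $0\in\mathbb R^n$ *good* if $(\partial^\beta g)(G)\in\mathcal E_\xi$ for all $\beta$, all generic $\xi$, and all $G\in\mathcal E_\xi^n$ whose values vanish at $s=0$. Goodness at other points is defined by translation.

**LEMMA 3.3**

*Analytic germs are good, and so is $L(x^2)$ when $L$ is the transform of a rapid measure. Good germs are closed under differentiation, composition, smooth division by a coordinate, and implicit functions.*

*Proof*

The assertions on analytic germs, differentiation and composition are immediate. The assertion on $L(x^2)$ follows from (3.7) and (3.8), since derivatives of $L$ are again transforms of rapid measures.

Let $h=g/x_j$ be smooth. If $G_j=0$, then $(\partial^\beta h)(G)=(\partial^\beta\partial_jg)(G)/(\beta_j+1)$. Otherwise $(\partial^\beta h)(G)$ is a bounded quotient of members of $\mathcal E_\xi$, and it belongs to $\mathcal E_\xi$ by (3.8).

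Finally, let $g(x,\phi(x))=0$, with $\phi(0)=0$ and $\partial_Yg(0)\ne0$. Given $\xi$ and $G$, let $\upsilon$ be $\hat\phi$ evaluated at the value of $G$. The arc $(\xi,\upsilon)$ is not generic, for otherwise $g(G,Y)$ would be a nonzero member of $\mathcal E_{(\xi,\upsilon)}$ with value zero. So, after rescaling, some nonzero $Q\in\mathcal E_{k+1}$ has value zero.

By analyticity, some $\partial_Y^jQ(s,X,0)$ is nonzero. Since $\xi$ is generic, $\hat Q(s,\xi,Y)\ne0$. Replacing $Q$ by a derivative, we may assume that $Q$ has value zero while $\partial_YQ$ has a nonzero value, of order $d$. Rescale $Y$ with an exponent $N>d$, and $X$ with an exponent greater than $N+d$. The equation $Q=0$ then becomes $\tilde Y=sQ_1(s,\tilde X,\tilde Y)$.

Its solution gives $\Psi\in\mathcal E_\xi$ with value $\upsilon$. Now $g(G,\Psi)\in\mathcal E_\xi$ has value zero, so it is zero. Hence $\phi(G)=\Psi$. The derivatives of $\phi$ follow by implicit differentiation. □

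Let $\mathbb R_{\mathcal L}$ be the expansion of $\mathbb R_{\rm an}$ by the transforms of all rapid measures, restricted to bounded intervals $[0,\bar s]$.

**THEOREM 3.4**

*The structure $\mathbb R_{\mathcal L}$ is o-minimal and polynomially bounded. The structure $(\mathbb R_{\mathcal L},\exp)$ is o-minimal, and it defines the transform of every admissible measure on every interval $[0,\bar s]$.*

*Proof*

Consider the functions which are good at every point of their domains. Lemma 3.3 gives the closure properties in (B).

Restrict such a function to a line segment. Since the empty arc is generic, the restriction vanishes near any point at which its Taylor series is zero. The set of these points is thus open and closed. A function with zero Taylor series at the centre of a ball therefore vanishes on the ball.

So (B) applies, and the resulting structure contains $\mathbb R_{\mathcal L}$. The second assertion follows from (A) and lemma 2.3(b). □

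From now on, *definable* refers to $(\mathbb R_{\mathcal L},\exp)$. A definable germ at $0+$ has eventually constant sign and has a limit in $[-\infty,\infty]$.

## 4. The decision model and optimality

We use the model of [5]. The states are $1,2,\dots$, the action sets $A(i)$ are compact metric spaces, and $F=\prod_iA(i)$ is the set of stationary policies. For $f\in F$, let $q^f(s)$ and $r^f(s)$ be the transforms of the semi-Markov kernel and of the one-step rewards. The matrix $P(f)=q^f(0)$ is stochastic, and $\tau(f)$ denotes the vector of mean holding times. The discounted rewards are

$$v^f(s)=m^f(s)r^f(s),\qquad m^f(s)=\sum_{n\ge0}q^f(s)^n .$$

A policy $f$ is *Blackwell optimal* in a class if, for each state $i$ and each policy $\pi$ of the class, $v_i^f(s)\ge v_i^\pi(s)$ for all sufficiently small $s$.

Fix weights $\mu_i\ge1$, and use the norm $\sup_i|x_i|/\mu_i$ and its operator norm. A matrix function of $f$ is *$\mu$-continuous* if each row is continuous in the norm $\sum_j|x_j|\mu_j$. Products of uniformly bounded $\mu$-continuous matrices are $\mu$-continuous [5, lemma 3.2]. Let $\Pi$ be the Cesàro limit of $P^n$, and let $D=\lim_{\alpha\uparrow1}\sum_n\alpha^n(P^n-\Pi)$.

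**ASSUMPTION 1**

The matrix $\Pi(f)$ is stochastic, $D(f)$ exists, and $(I-P)D=I-\Pi$. The matrices $P,\Pi,D$ are uniformly bounded and $\mu$-continuous. For some $c$, we have $\Pi(f)\tau(f)\ge1/c$ and $\|m^f(s)\|\le c/s$ for all $f$ and all $0<s\le1$.

These conditions all follow from those of [5]. They allow infinitely many recurrent classes.

**ASSUMPTION 2**

There is a finite vector $z(s)$ of small definable germs, with $z_1(s)=s$, such that on a common interval

$$q^f(s)=P(f)-s\,T^f(z(s)),\qquad r^f(s)=R^f(z(s)).$$

Here $T^f,R^f$ are power series whose coefficients of $z^\beta$ have norm at most $c^{|\beta|+1}$. The coefficients of $T^f$ are $\mu$-continuous in $f$, and those of $R^f$ are pointwise continuous.

The case $z(s)=s$ is the exponential moment condition of [5]. More generally, let $F_1,\dots,F_m$ be admissible distributions with transforms $L_l$ and finite means $\tau_l$. Suppose the kernel is $\sum_lQ^{f,l}*F_l$, where the $Q^{f,l}$ satisfy assumptions 3 and 5 of [5], and suppose the rewards are built in the same way. Then assumption 2 holds, with the further components $(1-L_l(s))/s-\tau_l$. Rewards earned at a constant rate during a holding time are also allowed.

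**LEMMA 4.1**

*Under assumptions 1 and 2, $sm^f(s)$ is a power series in $z(s)$. Its coefficients are $\mu$-continuous and geometrically bounded, uniformly in $f$. Its constant term is $\Lambda(f)=\Pi\,{\rm diag}(1/\Pi\tau)\,\Pi$.*

*Proof*

The matrix $T_0=T^f(0)$ is nonnegative, has row sums $\tau$, and vanishes where $P$ does. A computation on each recurrent class gives $\Pi T_0\Lambda=\Pi$. Put

$$U(z)=(I-q)(\Pi/s+D)=I-\Pi+T\Pi+sTD,\qquad V=I-\Pi+\Lambda-(I-\Pi)T_0\Lambda .$$

Then $U(0)V=I$. Since $m(I-q)=I$, we obtain $sm=(\Pi+sD)V\,(U(z)V)^{-1}$. The Neumann series for the last factor gives the result. □

The next lemma supplies a substitute for the first nonzero Laurent coefficient.

**LEMMA 4.2**

*Let $\mathcal F$ be a family of convergent series which is uniformly bounded on a complex polydisc. Then one of the following holds.*

*(i) All $H(z(s))$, $H\in\mathcal F$, vanish on a common interval.*

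*(ii) There is a positive germ $\gamma$ such that $H(z(s))/\gamma(s)\to\ell(H)$ uniformly on $\mathcal F$, where $\ell$ is bounded and not identically zero.*

*Proof*

Choose generators $H_1,\dots,H_k\in\mathcal F$ of the ideal generated by $\mathcal F$. By Cartan's theorem on bounded division [9, section II.D], each $H\in\mathcal F$ equals $\sum C_jH_j$ on a fixed smaller neighbourhood, with uniformly bounded holomorphic $C_j$.

Put $\gamma=\max_j|H_j(z(s))|$. By theorem 3.4, either $\gamma$ is eventually zero, or it is eventually positive and all the ratios $H_j(z(s))/\gamma(s)$ converge. Finally, $C_j(z(s))\to C_j(0)$ uniformly. □

**THEOREM 4.3**

*(a) Under assumptions 1 and 2, some $f_0\in F$ is Blackwell optimal in $F$.*

*(b) Suppose also that $z$ is definable in $\mathbb R_{\mathcal L}$ and has an asymptotic power series, as happens when the $F_l$ are rapid. Then $f_0$ is Blackwell optimal among all randomized history-dependent policies.*

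*Proof*

(a) Following [5], put $w^f=\sum_i2^{-i}v_i^f/\mu_i$. By lemma 4.1 these germs are definable, so they are totally ordered.

Consider the nonempty compact sets $C\subset F$ which contain, with $f$, every $g$ such that eventually $w^g\ge w^f$. By Zorn's lemma there is a minimal one. Fix $f_0$ in it, and apply lemma 4.2 to $s(w^f-w^{f_0})$, $f\in C$. In case (ii), $\ell$ is continuous and nonconstant on $C$, and its maximizers form a smaller set of the same kind. So case (i) holds, and $w^{f_0}$ is maximal.

Define

$$\psi(i,a;s)=r_i^a(s)+\sum_jq_{ij}^a(s)v_j^{f_0}(s)-v_i^{f_0}(s).$$

For $g\in F$ we have

$$v_i^g-v_i^{f_0}=\sum_jm_{ij}^g(s)\,\psi(j,g(j);s). \tag{4.1}$$

Each $\psi(i,a;\cdot)$ is definable. If one were eventually positive, changing $f_0$ in the state $i$ would increase $w$. Hence each is eventually nonpositive.

Fix $g$ and $i$, and consider the states $j$ accessible from $i$. Put

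$$(\omega_j,H_j)=\begin{cases}(s\,m^g_{ij}\mu_j,\ s\,\psi(j,g(j);s)/\mu_j)&\text{if }j\text{ is recurrent},\\ (m^g_{ij}\mu_j,\ s^2\psi(j,g(j);s)/\mu_j)&\text{if }j\text{ is transient}.\end{cases}$$

Each $\omega_j$ has a positive limit. The sum $\sum_j\omega_j$ is bounded, since $m^g_{ij}\le D_{ij}(g)$ for transient $j$.

Apply lemma 4.2 to the $H_j$. In case (i), (4.1) vanishes. In case (ii), it equals $s^{-2}\gamma(s)\big(\sum_j\omega_j\ell(H_j)+o(1)\big)$. All the $\ell(H_j)$ are nonpositive and at least one is negative, so (4.1) is eventually negative.

(b) The comparison follows the idea of [12]. Fix a policy $\pi$ and an initial state $i$. Let $\eta_s$ be the expected discounted counting measure of state–action pairs at decision epochs. For a vector $x\ge0$ of finite norm and small $s$,

$$\int x\,d\eta_s\le\max_f(m^f(s)x)_i. \tag{4.2}$$

Indeed, choose $f$ to maximize $\sum_j2^{-j}(m^fx)_j/\mu_j$. Changing one action shows that $u=m^fx$ satisfies $x+q^gu\le u$ for all $g$, and iteration gives (4.2).

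It follows that $s\int\mu\,d\eta_s$ is bounded. By telescoping, $v_i^\pi-v_i^{f_0}=\int\psi\,d\eta_s$. Given $\epsilon>0$, lemma 4.1, (4.2) and Dini's theorem provide a finite set $B$ of states such that $s\int_{j\notin B}\mu_j\,d\eta_s\le\epsilon$ for small $s$.

We now have expansions $\psi=\sum_{k=-1}^N\psi_ks^k+O(s^{N+1}\mu_j)$. The coefficients are continuous in the action and lexicographically nonpositive. The measures $\eta_s$ have the same null sets. If all $\psi_k$ vanish almost everywhere, polynomial boundedness and lemma 4.2 give $\psi=0$ almost everywhere, on a common interval. The two values then agree.

Otherwise, let $n$ be the first index for which $\psi_n$ is not almost everywhere zero. Consider the compact set on which $j\in B$ and all earlier coefficients vanish. There $\psi_{n+1}\le0$ wherever $\psi_n=0$, and so $\psi_{n+1}\le\epsilon+C|\psi_n|$ for some $C$. For a fixed small $s_1$ this gives

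$$\limsup_{s\downarrow0}s^{-n}\int\psi\,d\eta_s\le\tfrac12\int\psi_n\,d\eta_{s_1}+O(\epsilon).$$

The right-hand side is negative for small $\epsilon$. □

Part (b) does not extend to Pareto distributions. Take one state and a Pareto holding time with index $4/3$ and mean $\tau$. Let the action $a\in[0,1]$ pay $a\tau-a^2$ at once and cost $a$ per unit time. Then $r^a(s)=a(c+o(1))s^{1/3}-a^2$, with $c>0$. The best stationary action is $a=0$, which has value zero. Using $a=\epsilon n^{-1/3}$ at the $n$th epoch gives a value asymptotic to $(c_1\epsilon-c_2\epsilon^2)s^{-1/3}$, with $c_1,c_2>0$.

## 5. Klimov's queueing network

There are $K$ queues and one server. Jobs arrive at queue $k$ in a Poisson stream of rate $\lambda_k$, and $\lambda=\sum_k\lambda_k>0$. Service times at queue $k$ have transform $L_k$ and are not identically zero. After service a job joins queue $l$ with probability $r_{kl}$, and the routing matrix is transient. A job at queue $k$ costs $h_k$ per unit time. Service is nonpreemptive, and the server idles only when the network is empty.

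Heavy-tailed services produce heavy-tailed numbers of arrivals, so we do not use the assumptions of section 4. For a fixed interest rate, optimality of priority rules goes back to Harrison [10] and Tcha and Pliska [20]. The proof below includes a short derivation, in the conservation law form of Bertsimas and Niño-Mora [1], to show which functions must be compared.

**THEOREM 5.1**

*Suppose the service time distributions are admissible. There are a priority rule and an $s_0>0$ such that, for every $0<s<s_0$ and every initial state, the rule minimizes the discounted holding cost among all nonpreemptive non-idling policies. Neither stability nor finite means are required.*

*Proof*

Let $x_k$ be the expected discounted number of service starts at queue $k$, and let $x_0$ be the expected discounted number of starts of idle periods. Integration by parts shows that minimizing the cost is equivalent to maximizing

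$$\sum_{k=1}^KR_kx_k,\qquad R_k=\Big(h_k-\sum_lr_{kl}h_l\Big)L_k(s).$$

Let $S$ be a set of queues. For $\theta>0$, the equations

$$1-a_k=L_k(\theta)\Big(1-\sum_{l\in S}r_{kl}a_l\Big),\qquad k=1,\dots,K,$$

have a unique solution. It is continuous in $\theta$ and lies in $(0,1)^K$. Let $\theta_S$ be the least root in $[s,s+\lambda]$ of

$$\theta=s+\sum_{l\in S}\lambda_la_l(\theta),$$

and put $a_k^S=a_k(\theta_S)$. By theorem 3.4, these are definable functions of $s\in(0,1]$.

Let $N_l$ be the length of queue $l$ at the decision epoch $T_n$, and put $Z_n=e^{-sT_n}\prod_{l\in S}(1-a_l^S)^{N_l}$. The conditional mean of $Z_{n+1}/Z_n$ is $1$ if a queue in $S$ is served. It is $1-a_k^S$ if a queue $k\notin S$ is served, and $1-\theta_S/(\lambda+s)$ if the network is empty. Since $\mathbb EZ_n\to0$, summing the expected decrements gives

$$\sum_{k\notin S}a_k^Sx_k\ge Z_0-\frac{\theta_S}{\lambda+s}\,x_0. \tag{5.1}$$

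Equality holds exactly when the queues in $S$ have priority over the others. In particular, it always holds for $S=\emptyset$ and for $S=\{1,\dots,K\}$. The latter case shows that $x_0$ is independent of the policy. So the right-hand side of (5.1) is independent of the policy as well.

Start with $S_0=\emptyset$. For $m=0,\dots,K-1$, put

$$y_m=\max_{k\notin S_m}\Big(R_k-\sum_{j<m}y_ja_k^{S_j}\Big)\Big/a_k^{S_m},$$

and obtain $S_{m+1}$ by adding the smallest maximizing index to $S_m$. Then $y_m\le0$ for $m\ge1$, and

$$\sum_kR_kx_k=\sum_my_m\sum_{k\notin S_m}a_k^{S_m}x_k .$$

By (5.1), the priority rule given by this order of selection is optimal from every initial state.

For each of the $K!$ orders, the set of $s\in(0,1]$ at which it is selected is definable. By o-minimality, one of these sets contains an interval $(0,s_0)$. □

The moments and the size of the tails cannot replace admissibility. Let $f$ be the standard lognormal density and let $g(t)=f(t)\sin(2\pi\log t)$. As Stieltjes observed, $f+g$ is a density with the same moments as $f$, and clearly $f+g\le2f$.

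Since $tg(t)=e^{-1/2}g(t/e)$, the transform $G$ of $g$ satisfies $G(0)=0$ and $G'(s)=-e^{1/2}G(es)$. If $G$ were nonnegative near zero, or nonpositive near zero, it would therefore vanish identically. So $G$ takes both signs arbitrarily close to zero.

Now take two queues without feedback, with unit holding costs and service densities $f$ and $f+g$. From the state $(1,1)$, the proof above shows that it is strictly suboptimal to start with the queue having the smaller $L_k(s)$. Every policy is thus beaten by one of the two priority rules along a sequence $s\downarrow0$. This network has no Blackwell optimal policy, whereas by theorem 5.1 every network with lognormal services has one.

## References

[1] D. Bertsimas and J. Niño-Mora, Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems, Math. Oper. Res. 21 (1996) 257–306.

[2] D. Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33 (1962) 719–726.

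[3] J. Bolte, S. Gaubert and G. Vigeral, Definable zero-sum stochastic games, Math. Oper. Res. 40 (2015) 171–191.

[4] R. Dekker and A. Hordijk, Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards, Math. Oper. Res. 13 (1988) 395–421.

[5] R. Dekker and A. Hordijk, Denumerable semi-Markov decision chains with small interest rates, Ann. Oper. Res. 28 (1991) 185–212.

[6] E.V. Denardo, Markov renewal programs with small interest rates, Ann. Math. Statist. 42 (1971) 477–496.

[7] L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, Ann. Math. 140 (1994) 183–205.

[8] L. van den Dries and P. Speissegger, The field of reals with multisummable series and the exponential function, Proc. London Math. Soc. 81 (2000) 513–565.

[9] R.C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables* (Prentice–Hall, Englewood Cliffs, NJ, 1965).

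[10] J.M. Harrison, Dynamic scheduling of a multiclass queue: discount optimality, Oper. Res. 23 (1975) 270–282.

[11] J. van der Hoeven, *Transseries and Real Differential Algebra*, Lecture Notes in Mathematics 1888 (Springer, Berlin, 2006).

[12] A. Hordijk and A.A. Yushkevich, Blackwell optimality in the class of all policies in Markov decision chains with a Borel state space and unbounded rewards, Math. Meth. Oper. Res. 50 (1999) 421–448.

[13] T. Kaiser and P. Speissegger, Analytic continuations of log-exp-analytic germs, Trans. Amer. Math. Soc. 371 (2019) 5203–5246.

[14] G.P. Klimov, Time-sharing service systems I, Th. Prob. Appl. 19 (1974) 532–551.

[15] J. Miles, The Laplace transform of the lognormal distribution, arXiv:1803.05878 (2018).

[16] B.L. Miller and A.F. Veinott Jr., Discrete dynamic programming with a small interest rate, Ann. Math. Statist. 40 (1969) 366–370.

[17] J.-P. Rolin, F. Sanz and R. Schäfke, Quasi-analytic solutions of analytic ordinary differential equations and o-minimal structures, Proc. London Math. Soc. 95 (2007) 413–442.

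[18] J.-P. Rolin, T. Servi and P. Speissegger, Multisummability for generalized power series, arXiv:2203.15047 (2022).

[19] J.-P. Rolin, P. Speissegger and A.J. Wilkie, Quasianalytic Denjoy–Carleman classes and o-minimality, J. Amer. Math. Soc. 16 (2003) 751–777.

[20] D.-W. Tcha and S.R. Pliska, Optimal control of single-server queuing networks and multi-class M/G/1 queues with feedback, Oper. Res. 25 (1977) 248–258.
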